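\documentclass[leqno,a4paper,10pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm,mathrsfs,enumitem}
\setlist[enumerate,1]{label=(\alph*)}
\swapnumbers
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}[Lemma]{Corollary}
\newtheorem{Theorem}[Lemma]{Theorem}
\theoremstyle{definition}
\newtheorem{Definition}[Lemma]{Definition}
\theoremstyle{remark}
\newtheorem{Remark}[Lemma]{Remark}
\newcommand{\R}{\mathbf{R}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\Leb}[1]{\mathscr{L}^{#1}}
\newcommand{\da}{\boldsymbol{\delta}_K^\phi}
\newcommand{\ar}{\boldsymbol{r}_K^\phi}
\newcommand{\hh}{\mathbf{t}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Cut}{Cut}
\DeclareMathOperator{\Int}{Int}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\Kos}{Kos}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\Cok}{Cok}

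\title{The Steiner formula for arbitrary closed sets\\ in strictly convex Minkowski spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $K\subseteq\R^n$ be an arbitrary closed set and let $\phi$ be an arbitrary strictly convex norm. We prove that the densities of Lebesgue measure along the $\phi$-normal rays of $K$ are polynomials of degree at most $n-1$. Hence $K$ has a local Steiner formula and support measures relative to $\phi$. For general closed sets this was known for uniformly convex $\mathscr C^2$-norms, through Lipschitz estimates for the nearest point projection. In our generality these estimates are false and the normal bundle need not be rectifiable. We replace them with rank estimates for free resolutions over toric rings.

The result holds for the transport rays of every $1$-Lipschitz function, and it applies to optimal transport with any strictly convex cost.
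\end{abstract}

\section{Introduction}

Our conventions are collected in section~\ref{sec:notation}.

Let $B\subseteq\R^n$ be a compact convex set such that $0\in\Int B$ and $\partial B$ contains no segment. We call its gauge $\phi$ a \emph{strictly convex norm}; neither smoothness nor symmetry is required. The \emph{distance function}, \emph{unit normal bundle}, \emph{reach} and \emph{cut locus} of a nonempty closed set $K\subseteq\R^n$ are
\begin{gather*}
\da(x)=\inf\{\phi(x-a):a\in K\},\\
N^\phi(K)=\{(a,\eta)\in K\times\partial B:\da(a+s\eta)=s\text{ for some }s>0\},\\
\ar(a,\eta)=\sup\{s:\da(a+s\eta)=s\},\\
\Cut^\phi(K)=\{a+\ar(a,\eta)\eta:(a,\eta)\in N^\phi(K),\ \ar(a,\eta)<\infty\}.
\end{gather*}
We say that \emph{the Steiner formula holds for $(K,\phi)$} if there are a finite Borel measure $\mu$ and real Borel functions $c_0,\dots,c_{n-1}$ on $N^\phi(K)$ such that $\sum_jc_j(a,\eta)t^j\ge0$ for $0<t<\ar(a,\eta)$ and
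\begin{equation}\label{eq:steiner}
\int_{\R^n\sim K}f\ud\Leb n=\int_{N^\phi(K)}\int_0^{\ar(a,\eta)}f(a+t\eta)\sum_{j=0}^{n-1}c_j(a,\eta)\,t^j\ud t\ud\mu(a,\eta)
\end{equation}
for all Borel functions $f\ge0$. Up to normalisation, the $c_j\mu$ are the \emph{support measures} of $K$. They are the basis of the theory of curvature for nonsmooth sets and of contact distributions in stochastic geometry. There are two main cases in which the formula is known.

\begin{Theorem}[Convex sets]\label{thm:convex}
The Steiner formula holds if $K$ is convex and $\phi$ is strictly convex.
\end{Theorem}

\noindent See Kiderlen and Weil~\cite{KW} and Hug and Last~\cite{HL}; the latter paper also treats locally finite unions of convex bodies.

\begin{Theorem}[Smooth norms]\label{thm:smooth}
The Steiner formula holds if $K$ is closed and $\phi$ is a uniformly convex $\mathscr C^2$-norm.
\end{Theorem}

\noindent The Euclidean case is due to Hug, Last and Weil~\cite{HLW} and builds on Federer's sets of positive reach~\cite{Fed}. The anisotropic case is due to Hug and Santilli~\cite[Theorem 3.16]{HS}. It rests on the work of Kolasi\'nski and Santilli~\cite{KS}, who proved that the nearest point projection satisfies Lipschitz estimates off the cut locus and is differentiable along almost every normal ray. The polynomial in~\eqref{eq:steiner} then appears as a Jacobian determinant.

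For general norms and $n\ge3$ there is no such Jacobian. Even when $K$ is a line in $\R^3$, the normal bundle can have Hausdorff dimension greater than $2$, and the projection can fail to be Lipschitz on every set of positive measure; see~\ref{ex} and~\ref{rem:ex}. Nor can one simply pass to the limit in Theorem~\ref{thm:smooth}: after $\phi$ is smoothed, a definite proportion of the rays may end much earlier than before. What is known in this generality, by Caravenna~\cite{Car} and Bianchini and Gloyer~\cite{BG}, is that the conditional measures on the rays are absolutely continuous, with bounds on their densities. Even this is false for general families of disjoint segments; see~\cite{Lar,AKP}.

\subsection{The main results}

Our first result contains both theorems above.

\begin{Theorem}[Steiner formula]\label{main}
Suppose $\phi$ is a strictly convex norm on $\R^n$ and $K\subseteq\R^n$ is nonempty and closed. Then the Steiner formula~\eqref{eq:steiner} holds for $(K,\phi)$. Moreover:
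\begin{enumerate}
\item $\int_E\min\{\ar,1\}^{j+1}|c_j|\ud\mu<\infty$ for every $j$ and every bounded Borel set $E\subseteq N^\phi(K)$.
\item If $E$ is such a set and $0<\rho\le\inf_E\ar$ is finite, then
\[
\Leb n\{a+t\eta:(a,\eta)\in E,\ 0<t<\rho\}=\sum_{j=0}^{n-1}\frac{\rho^{j+1}}{j+1}\int_Ec_j\ud\mu .
\]
\end{enumerate}
In particular the support measures are unique, and those of two closed sets agree on the intersection of their normal bundles.
\end{Theorem}

\noindent Strict convexity cannot be omitted. Let $B=[-1,1]^2$ and let $K$ be the lower half-plane. Consider the rays from $[0,1]\times\{0\}$ in direction $(\frac12,1)$ together with those from $[2,3]\times\{0\}$ in direction $(-\frac12,1)$. They have infinite reach, but the area they sweep is $2\rho$ for $\rho\le1$ and less than $2\rho$ afterwards.

We deduce Theorem~\ref{main} from a more general statement. Call $u:\R^n\to\R$ \emph{$\phi$-Lipschitz} if $u(y)-u(x)\le\phi(y-x)$ for all $x,y$. For $(b,\eta)\in\R^n\times\partial B$ the function $t\mapsto u(b+t\eta)-t$ is then nonincreasing, so
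\[
I(b,\eta)=\Int\{t:u(b+t\eta)=t\}
\]
is an interval. Put $Q(u)=\{(b,\eta):I(b,\eta)\ne\varnothing\}$. The sets $b+I(b,\eta)\eta$ with $(b,\eta)\in Q(u)$ are the \emph{transport rays} of $u$, and $\mathcal T(u)$ is their union.

\begin{Theorem}[Polynomial densities]\label{rays}
Suppose $\phi$ is a strictly convex norm on $\R^n$ and $u$ is $\phi$-Lipschitz. Then there are a finite Borel measure $\mu$ on $Q(u)$ and polynomials $J_{b,\eta}$ of degree at most $n-1$, nonnegative on $I(b,\eta)$ and with Borel coefficients, such that
\[
\int_{\mathcal T(u)}f\ud\Leb n=\int_{Q(u)}\int_{I(b,\eta)}f(b+t\eta)J_{b,\eta}(t)\ud t\ud\mu(b,\eta)
\quad\text{for all Borel functions }f\ge0 .
\]
\end{Theorem}

\noindent The proof never differentiates $u$, $\phi$ or the field of rays. We lift a compact family of rays to the graph of $u$, thicken it by $\eps$, and count the lattice points at each height. These points span a graded module over the semigroup ring of a polyhedral cone close to the cone over $B$. The $n$-th finite difference of the count is the Euler characteristic of a Koszul complex, which we bound by homology groups attached to single lattice points. The dimensions of these groups are not under control. The key estimate~\ref{thm:bars} concerns the classes which persist when a truncation height is raised: they form a barcode whose number of bars is bounded \emph{independently of the cone}. By strict convexity only short bars occur near the rays, and by the pigeonhole principle short bars are negligible for a suitable $\eps$.

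Several ingredients are borrowed. Counting points of iterated sums by Hilbert functions goes back to Khovanskii~\cite{Kho}. The modules in~\ref{lem:free} are the conic modules of Bruns and Gubeladze~\cite{BrG}. Barcodes of images appear in~\cite{CEHM}, and~\ref{lem:rank} is a quantitative form of Kelly's lemma~\cite{Kel}.

\subsection{Applications}

\paragraph{Volumes of parallel sets.} For every compact $K$ and $\rho>0$, Theorem~\ref{main} gives
\[
\Leb n(K+\rho B)=\Leb n(K)+\sum_{j=0}^{n-1}\frac1{j+1}\int_{N^\phi(K)}\min\{\rho,\ar\}^{j+1}c_j\ud\mu .
\]
Thus the tube formula of~\cite{HLW,HS} is available for all the structuring elements used in~\cite{HL}. In the setting of Theorem~\ref{thm:smooth} the polynomials in~\eqref{eq:steiner} have only real roots, which encode the principal curvatures. Whether this remains true for every strictly convex norm is not settled here.

\paragraph{Optimal transport with a strictly convex cost.} Given $c:\R^d\to\R$, a set $\Pi\subseteq\R^d\times\R^d$ is \emph{$c$-cyclically monotone} if $\sum_ic(y_i-x_i)\le\sum_ic(y_{i+1}-x_i)$ for every finite cyclic sequence $(x_i,y_i)$ in $\Pi$. The supports of optimal plans between compactly supported measures have this property.

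\begin{Corollary}\label{ot}
Suppose $c:\R^d\to\R$ is strictly convex and $\Pi$ is compact and $c$-cyclically monotone. Then
\[
t\mapsto\Leb d\{(1-t)x+ty:(x,y)\in\Pi\}
\]
agrees almost everywhere on $(0,1)$ with a polynomial of degree at most $d$.
\end{Corollary}

\section{Preliminaries}

\subsection{Notation}\label{sec:notation}

We write $\Leb n$ for Lebesgue measure, $A\sim A'$ for set difference and $\#$ for cardinality. The \emph{height} of $z=(x,t)\in\R^n\times\R$ is $\hh(z)=t$, and $e=(0,1)$. Strict convexity is used in the form
\begin{equation}\label{eq:sc}
\phi(v+v')=\phi(v)+\phi(v')\quad\text{implies}\quad\phi(v')v=\phi(v)v'.
\end{equation}
Rings, modules and chain complexes are over $\Q$. The symbol $H$ denotes the direct sum of all homology groups of a complex. The word \emph{degree} and the subscripts in $M_t$ and $M_{\le t}$ refer to the grading by height, never to the homological index.

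\subsection{Basic concepts}

\begin{Lemma}\label{lem:rays}
Suppose $u$ is $\phi$-Lipschitz.
\begin{enumerate}
\item If $t\in I(b,\eta)$ and $t-u(x)=\phi(b+t\eta-x)$, then $x=b+u(x)\eta$.
\item The map $\Phi(b,\eta,t)=b+t\eta$ is a Borel isomorphism of $\{(b,\eta,t):t\in I(b,\eta)\}$ onto $\mathcal T(u)$, and both sets are $\sigma$-compact.
\item If $u=\da$, then $Q(u)=N^\phi(K)$, $I(a,\eta)=(0,\ar(a,\eta))$, and $a$ is the only nearest point of $K$ to $a+t\eta$ for $t\in I(a,\eta)$. Moreover $\mathcal T(u)=\R^n\sim(K\cup\Cut^\phi(K))$.
\end{enumerate}
\end{Lemma}

\begin{proof}
For (a) choose $s>t$ in $I(b,\eta)$. Then
\[
s-u(x)\le\phi(b+s\eta-x)\le(s-t)+\phi(b+t\eta-x)=s-u(x),
\]
and~\eqref{eq:sc} gives $b+t\eta-x=(t-u(x))\eta$.

If $\Phi(b,\eta,t)=\Phi(b',\eta',t')$, then $t=t'$, and (a) gives $b'+s\eta'=b+s\eta$ for all $s<t$ close to $t$. Hence $\Phi$ is injective. Its domain is the union over $m$ of the closed sets on which $u(b+s\eta)=s$ for both $s=t\pm1/m$. Since $\Phi$ is continuous, (b) follows.

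If $u=\da$ and $x$ is a nearest point to $b+t\eta$ with $t\in I(b,\eta)$, then $x=b$ by (a). Every point outside $K$ has the form $a+t\eta$ with $0<t\le\ar(a,\eta)$. These two facts give (c).
\end{proof}

The next lemma is known (cf.~\cite{Car}); we recall the short argument.

\begin{Lemma}\label{lem:cut}
$\Leb n(\Cut^\phi(K))=0$.
\end{Lemma}

\begin{proof}
The cut locus is a Borel set by~\ref{lem:rays}. Let $E$ be a compact subset of it and $0<\lambda<1$. Let $E_\lambda$ be the compact set of points $a+\lambda(x-a)$, where $x\in E$ and $a$ is a nearest point of $K$ to $x$.

Take increasing finite sets $K_m$ whose union is dense in $K$. Split $E$ into Borel sets on each of which one point of $K_m$ is nearest, and contract each set by the factor $\lambda$ towards that point. The images are disjoint by~\ref{lem:rays}(c) applied to $K_m$, so their union has measure $\lambda^n\Leb n(E)$. For large $m$ this union lies in any given neighbourhood of $E_\lambda$. Hence $\Leb n(E_\lambda)\ge\lambda^n\Leb n(E)$. The points of $E_\lambda$ have the form $a+\lambda\ar(a,\eta)\eta$, so the uncountably many sets $E_\lambda$ are disjoint. Therefore $\Leb n(E)=0$.
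\end{proof}

\begin{Remark}\label{rem:poset}
The \emph{chain complex} of a partially ordered set has as a basis the sequences $y_0\preceq\dots\preceq y_q$, with boundary $\sum_i(-1)^i(y_0,\dots,\widehat{y_i},\dots,y_q)$. Suppose $\kappa$ is an order preserving map into a larger ordered set and $y\preceq\kappa y$ for all $y$. Then
\[
(y_0,\dots,y_q)\mapsto\textstyle\sum_i(-1)^i(y_0,\dots,y_i,\kappa y_i,\dots,\kappa y_q)
\]
is a chain homotopy between the inclusion and $\kappa$. In particular a set with a greatest element has the homology of a point. The reduced homology of $\varnothing$ is $\Q$, in index $-1$.
\end{Remark}

\begin{Remark}\label{rem:bars}
A finite sequence of linear maps $\dots\to V_t\to V_{t+h}\to\cdots$ between finite dimensional spaces is a direct sum of \emph{bars}; see~\cite{ZC}. The bar $[p,q)$ equals $\Q$ for $p\le t<q$, with identity maps, and is zero elsewhere. Its \emph{length} is $q-p$. The number of bars with $p=t$ is the dimension of the cokernel of $V_{t-h}\to V_t$.
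\end{Remark}

\subsection{Auxiliary results}

\begin{Lemma}\label{lem:rank}
\begin{enumerate}
\item Suppose three exact sequences $V_i'\to V_i\to V_i''$, $i=0,1,2$, are the consecutive rows of a commutative diagram. Then
\[
\rank(V_0\to V_2)\le\rank(V_0''\to V_1'')+\rank(V_1'\to V_2').
\]
\item Suppose $\mathcal C_0\to\dots\to\mathcal C_m$ are chain maps preserving filtrations by subcomplexes $0=\mathcal C_i^0\subseteq\dots\subseteq\mathcal C_i^m=\mathcal C_i$, and $\operatorname{gr}\mathcal C_i=\bigoplus_j\mathcal C_i^j/\mathcal C_i^{j-1}$. Then
\[
\rank(H\mathcal C_0\to H\mathcal C_m)\le\sum_{i=1}^m\rank(H\operatorname{gr}\mathcal C_{i-1}\to H\operatorname{gr}\mathcal C_i).
\]
\end{enumerate}
\end{Lemma}

\begin{proof}
The kernel of $V_0\to V_1''$ has codimension at most $\rank(V_0''\to V_1'')$. Its image in $V_1$ comes from $V_1'$, so its image in $V_2$ has dimension at most $\rank(V_1'\to V_2')$. This proves (a). For (b) apply (a) to the rows $H\mathcal C_i^{m-1}\to H\mathcal C_i\to H(\mathcal C_i/\mathcal C_i^{m-1})$, $i=0,1,m$, and use induction on $m$.
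\end{proof}

Apart from elementary facts on Koszul complexes and graded free resolutions, for which see~\cite{BH}, we need one theorem from commutative algebra.

\begin{Theorem}[Hochster; Danilov, Stanley; see {\cite[Theorem 6.3.5]{BH}}]\label{hochster}
Let $L'\subseteq\R^{n+1}$ be a lattice and let $C$ be an $(n+1)$-dimensional cone generated by finitely many points of $L'$. Grade the semigroup ring $\Q[C\cap L']$ by a linear form which is rational on $L'$ and positive on $C\sim\{0\}$. Then this ring is Cohen--Macaulay, and its graded canonical module is spanned by $L'\cap\Int C$. In particular the ring is free over the polynomial ring generated by any homogeneous system of parameters, and its Hilbert series is a rational function of negative degree.
\end{Theorem}

\section{Rank estimates}\label{sec:rank}

In this section we fix $\tau,h>0$ such that $1/\tau$ and $\tau/h$ are integers. We also fix a polytope $P\subseteq\R^n$ with $0\in\Int P$ such that the vertices of $\tau P$ lie in $h\Z^n$. Set
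\[
w=(n+1)\tau,\qquad L=h\Z^{n+1},\qquad C=\{(x,t):t\ge0,\ x\in tP\},
\]
and write $y\preceq z$ if $z-y\in C$. The ring $R=\Q[C\cap L]$ is graded by height. Let $T\in R$ be the monomial of $he$.

\begin{Lemma}\label{lem:free}
There are $s_1,\dots,s_n\in R_\tau$ such that $S=\Q[T,s_1,\dots,s_n]$ is a polynomial ring in $n+1$ variables and, for every $y\in\R^{n+1}$, the module $\Q[(y+C)\cap L]$ has a homogeneous $S$-basis in degrees at most $\hh(y)+w$.
\end{Lemma}

\begin{proof}
The ring $R/TR$ has Krull dimension $n$. The monomials at the vertices of $\tau P\times\{\tau\}$ generate an ideal of finite codimension in $R$. As $\Q$ is infinite, $n$ generic elements of $R_\tau$ complete $T$ to a homogeneous system of parameters.

The linear forms defining the facets of $C$ take discrete sets of values on $L$. So there is a rational point $y'\in y-\Int C$, close to $y$, with $(y'+C)\cap L=(y+C)\cap L$. Put $L'=L+\Z y'$. The ring $\Q[C\cap L']$ is finite over $R$, hence free over $S$ by~\ref{hochster}. If its basis has degrees $d_i$, its Hilbert series is
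\[
(1-\lambda^h)^{-1}(1-\lambda^\tau)^{-n}\textstyle\sum_i\lambda^{d_i},
\]
and~\ref{hochster} gives $d_i<h+n\tau\le w$. Splitting $L'$ into cosets of $L$ shows that $\Q[C\cap(L-y')]$ is a graded direct summand. It is therefore free with a basis in degrees less than $w$. Now translate by $y'$.
\end{proof}

\begin{Definition}
A set $U\subseteq\R^{n+1}$ is \emph{upper} if $U+C\subseteq U$. A \emph{pair} $X=(U,V)$ consists of upper sets $V\subseteq U\subseteq\{\hh\ge-1\}$ such that $U\cap\{\hh\le1\}$ is bounded. We abbreviate $(U,\varnothing)$ to $U$, and put $|X|=U\sim V$. The graded $R$-module
\[
M(X)=\Q[U\cap L]/\Q[V\cap L]
\]
has the basis $|X|\cap L$ over $\Q$.

For $z\in L$ let $F(X,z)$ be the chain complex of $\{y\in U:y\preceq z\}$ modulo that of $\{y\in V:y\preceq z\}$. The points $y$ are \emph{not} required to lie in $L$. For $\alpha\in\R$ let $F^\alpha(X,z)$ be the subcomplex spanned by the sequences all of whose terms have height at most $\alpha$. Define
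\begin{gather*}
D^\alpha(X,z)=F(X,z)/F^\alpha(X,z),\qquad H^\alpha(X,z)=H(D^\alpha(X,z)),\\
Y^\alpha(U,z)=\im\bigl(H^\alpha(U,z)\to H^{\alpha+w}(U,z)\bigr).
\end{gather*}
Inclusions induce commuting maps between these objects when $\alpha$, $X$ or $z$ increases; unnamed arrows are these maps. Omitting $z$ means taking the direct sum over $z\in L$. Such a sum is a graded $R$-module: the summand at $z$ has degree $\hh(z)$, and the monomial of $v$ acts by the map from $z$ to $z+v$.
\end{Definition}

\begin{Lemma}\label{lem:res}
The complex $F(X)$ is a graded free $S$-resolution of $M(X)$, natural in $X$. The terms of $F^\alpha(X)$ have homogeneous $S$-bases in degrees at most $\alpha+w$, and $F(X)_{\le\alpha}\subseteq F^\alpha(X)$.
\end{Lemma}

\begin{proof}
The set $\{y\in U:y\preceq z\}$ is empty if $z\notin U$ and has the greatest element $z$ otherwise. The same holds for $V$. So the homology of $F(X,z)$ is $\Q$, in index $0$, if $z\in|X|$, and is zero otherwise. Each sequence $y_0\preceq\dots\preceq y_q$ with $y_0\in|X|$ contributes to $F(X)$ one direct summand isomorphic to $\Q[(y_q+C)\cap L]$, to which~\ref{lem:free} applies. The last inclusion holds because $y\preceq z$ implies $\hh(y)\le\hh(z)$.
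\end{proof}

The following is the central estimate. Its constant depends on neither $P$ nor $h$.

\begin{Theorem}\label{thm:bars}
If $(U,\varnothing)$ is a pair, $\alpha\in\R$ and $Y=Y^\alpha(U)$, then
\[
\dim(Y/TY)_{\le1}\le(2+4/\tau)^n\,\#\{z\in U\cap L:\hh(z)=1\}.
\]
\end{Theorem}

\begin{proof}
Write $M=M(U)$ and $F=F(U)$. As the degrees of $M$ are bounded below, it has a minimal graded free $S$-resolution $G$. By~\ref{lem:res} there are chain maps $\iota:F\to G$ and $\pi:G\to F$, and a chain homotopy $\sigma$ between $\pi\iota$ and the identity, all $S$-linear and degree preserving. Let $G'$ be the subcomplex generated over $S$ by $G_{\le\alpha+w}$. Checking on generators with the help of~\ref{lem:res}, we get
\[
\iota F^\alpha\subseteq G',\qquad\pi G'\subseteq F^{\alpha+w},\qquad\sigma F^\alpha\subseteq F^{\alpha+w}.
\]
Hence $H(F/F^\alpha)\to H(F/F^{\alpha+w})$ factors through $H(G/G')$. Regard $G$ as the direct sum of its terms. It follows that $Y$ is a quotient of a graded submodule $G''\subseteq G$. Since $T$ acts injectively on $G$,
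\[
\dim(Y/TY)_{\le1}\le\dim(G''/TG'')_{\le1}=\dim G''_1\le\dim G_1 .
\]

By minimality, the basis elements of $G$ are counted by $\operatorname{Tor}^S(M,\Q)$. As $T$ acts injectively on $M$, this is the Koszul homology of $s_1,\dots,s_n$ on $M/TM$. So $G$ has at most $2^n\dim(M/TM)_{\le1}=2^n\dim M_1$ basis elements of degree at most $1$. Their degrees are at least $-1$, and $\dim S_t\le(1+2/\tau)^n$ for $t\le2$. Thus $\dim G_1\le(2+4/\tau)^n\dim M_1$.
\end{proof}

\begin{Remark}\label{rem:count}
For each $x\in h\Z^n$ the spaces $Y^\alpha(U,(x,t))$, $t\in h\Z\cap[-1,1]$, are finite dimensional by~\ref{thm:bars}. With the maps $T$ they split as in~\ref{rem:bars} into the \emph{bars of $Y^\alpha(U)$ over $x$}. Theorem~\ref{thm:bars} bounds the total number of bars over all $x$.
\end{Remark}

\begin{Lemma}\label{lem:diff}
Suppose $\eps\in h\Z$, $0<\eps\le\tau$, and $X_i=(U_i,V_i)$, $i=0,\dots,n+2$, are pairs, increasing in both components, with $U_i+\eps e\subseteq V_i$. Suppose $\alpha_0\le\dots\le\alpha_{n+2}$ and $\alpha_{n+2}+2w\le t_0\le t_1\le1$. Let $\Delta$ be the symmetric difference of $|X_0|$ and $|X_{n+2}|$, and put
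\[
m(t)=\dim M(X_0)_t,\qquad\nu_i(z)=\rank\bigl(H^{\alpha_{i-1}}(X_{i-1},z)\to H^{\alpha_i}(X_i,z)\bigr).
\]
Then
\[
\sum_{t\in h\Z\cap[t_0,t_1]}\Bigl|\sum_{j=0}^n(-1)^j\binom nj m(t-j\tau)\Bigr|
\le2^{n+1}\sum_{\substack{z\in L\\t_0-w\le\hh(z)\le t_1}}\Bigl(\mathbf 1_\Delta(z)+\sum_{i=1}^{n+2}\nu_i(z)\Bigr).
\]
\end{Lemma}

\begin{proof}
Let $\Kos$ denote tensoring over $S$ with the Koszul complex of $T^{\eps/h},s_1,\dots,s_n$. As a vector space, $\Kos(M)_t$ is the sum of the spaces $M_{t-d}$, where $d\in[0,w]$ runs through the $2^{n+1}$ sums of sublists of $(\eps,\tau,\dots,\tau)$. Sums over $d$ below have this meaning. Fix $t\in h\Z\cap[t_0,t_1]$ and write $M^i=M(X_i)$.

Since $T^{\eps/h}$ annihilates $M^0$, the Koszul complex of $s_1,\dots,s_n$ on $M^0$ is a direct summand of $\Kos(M^0)$. Taking its Euler characteristic in degree $t$ gives
\begin{equation}\label{eq:d1}
\Bigl|\sum_j(-1)^j\binom nj m(t-j\tau)\Bigr|\le\dim H\Kos(M^0)_t .
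\end{equation}
The kernel and the cokernel of $M^0\to M^{n+2}$ have bases which together make up $\Delta\cap L$. Factoring this map through its image and using the two long exact sequences, we get
\begin{equation}\label{eq:d2}
\dim H\Kos(M^0)_t\le\rank\bigl(H\Kos(M^0)_t\to H\Kos(M^{n+2})_t\bigr)+\sum_d\sum_{\hh(z)=t-d}\mathbf 1_\Delta(z).
\end{equation}

The homology of $\Kos(S)$ is $S/(T^{\eps/h},s_1,\dots,s_n)$, which vanishes in degrees at least $\eps$. We have $t\ge\alpha_i+w+\eps$. By~\ref{lem:res}, applying $\Kos$ to any term of $F^{\alpha_i}(X_i)$ gives a complex which is exact in degree $t$. Hence $\Kos(F^{\alpha_i}(X_i))_t$ is exact, and there are isomorphisms
\[
H\Kos(M^i)_t\cong H\Kos(F(X_i))_t\cong H\Kos(D^{\alpha_i}(X_i))_t
\]
compatible with the passage from $i-1$ to $i$. Filter $\Kos(D^{\alpha_i}(X_i))_t$ by the Koszul index. This filtration has $n+2$ steps, and its graded complex is $\bigoplus_dD^{\alpha_i}(X_i)_{t-d}$, up to shifts of the index. By~\ref{lem:rank}(b), the rank in~\eqref{eq:d2} is at most $\sum_i\sum_d\sum_{\hh(z)=t-d}\nu_i(z)$. Combine this with~\eqref{eq:d1} and~\eqref{eq:d2}, and sum over $t$.
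\end{proof}

\section{Polynomial densities}

The results of the introduction will be deduced from the following statement.

\begin{Theorem}\label{core}
Suppose $u$ is $\phi$-Lipschitz, $A\subseteq Q(u)$ is nonempty and compact, $[0,1]\subseteq I(b,\eta)$ for $(b,\eta)\in A$, and $\Gamma=\{b+t\eta:(b,\eta)\in A,\ 0\le t\le1\}$. Then
\[
\int_\Gamma\zeta^{(n)}(u(x))\ud\Leb n(x)=0\quad\text{for every }\zeta\in\mathscr C_c^\infty((0,1)).
\]
\end{Theorem}

We keep these data fixed until the theorem is proved. Choose $0<t_0<t_1<1$ such that $\zeta$ is supported in $(t_0,t_1)$. Let $\tau$ be the reciprocal of a positive integer, so small that $w=(n+1)\tau$ satisfies $(4n+10)w\le t_0$.

\begin{Remark}\label{rem:setup}
The functions
\[
f^+(x)=\min_{(b,\eta)\in A}\phi(x-b),\qquad f^-(x)=1-\min_{(b,\eta)\in A}\phi(b+\eta-x)
\]
are $\phi$-Lipschitz and satisfy $f^-\le u\le f^+$, with equalities on $\Gamma$. Conversely, suppose $f^-(x)=f^+(x)$. Then $0\le u(x)\le1$ and $1-u(x)=\phi(b+\eta-x)$ for some $(b,\eta)\in A$, so $x\in\Gamma$ by~\ref{lem:rays}(a). For $i=0,\dots,n+3$ define
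\[
g=\frac{\min\{1,f^+-f^-\}}{n+3},\qquad f_i=f^+-ig,\qquad E_i=\{(x,t):f_i(x)\le t\},\qquad E=E_{n+3}.
\]
Then $\{g=0\}=\Gamma$. Each $f_i$ is a convex combination of $f^+$ and $\max\{f^-,f^+-1\}$, so it is $\phi$-Lipschitz. The sets $E_i$ increase with $i$, $E\subseteq\{\hh\ge-1\}$, and $E\cap\{\hh\le1\}$ is compact. For $0<\eps\le\tau$ the sets
\[
Z_\eps=\{(x,t):g(x)\le\eps,\ |t-f^+(x)|\le(n+3)\eps\}
\]
are compact, because $\tau<1/(n+3)$. As $\eps\downarrow0$ they decrease to $Z_0$, the graph of $u$ over $\Gamma$, which lies in $E_0$.

An \emph{$A$-line} is a map $\gamma(t)=(b+t\eta,t)$, $t\in\R$, with $(b,\eta)\in A$. Write $(x,s)\le(x',s')$ if $\phi(x'-x)\le s'-s$. For every $A$-line $\gamma$,
\begin{equation}\label{eq:rigid}
y\in E,\quad y\le\gamma(t),\quad0\le t<1\qquad\text{imply}\qquad y=\gamma(\hh(y)).
\end{equation}
Indeed, if $y=(x,s)$, then $s\ge f^-(x)$ gives
\[
1-s\le\phi(b+\eta-x)\le(1-t)+\phi(b+t\eta-x)\le1-s,
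\]
and~\eqref{eq:sc} yields $b+t\eta-x=(t-s)\eta$.
\end{Remark}

\begin{Lemma}\label{lem:alt}
For every $\rho>0$ there is $\eps(\rho)>0$ such that, if $0<\eps\le\eps(\rho)$, each $z\in\R^{n+1}$ with $0\le\hh(z)\le t_1$ has at least one of the following properties.
\begin{enumerate}[label=(\Roman*)]
\item There is $(b,\eta)\in A$ such that $\phi(\pm(x-b-s\eta))\le\rho$, for both signs, whenever $(x,s)\in E\cup\{z\}$ and $(x,s)\le z$.
\item $z\notin Z_\eps$, and $y+\frac\tau2(z-y)\notin Z_\eps$ whenever $y\in Z_\eps$, $y\le z$ and $\hh(y)\le\hh(z)-\tau$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Otherwise there are $\eps_k\to0$ and points $z_k$ with neither property. We pass to subsequences freely, and claim that $z_k\to\gamma(t)$ for some $A$-line $\gamma$ and $t\in[0,t_1]$. This is clear if $z_k\in Z_{\eps_k}$. If not, there are points $y_k$ violating (II). Then $y_k$ and $y_k+\frac\tau2(z_k-y_k)$ converge to points $y\le y'$ of $Z_0$ with $\hh(y')\le t_1$. By~\eqref{eq:rigid} both lie on one $A$-line, and so does $\lim z_k=y+\frac2\tau(y'-y)$. This proves the claim.

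The points which violate (I) for $z_k$ and this line accumulate at a point $y''\in E$ which satisfies $y''\le\gamma(t)$ and is not on $\gamma$. This contradicts~\eqref{eq:rigid}.
\end{proof}

Notice that $\eps(\rho)$ is chosen without reference to a polytope or a lattice.

\begin{Lemma}\label{lem:short}
Let $P$ and $h$ be as in section~\ref{sec:rank}. Suppose $\rho,\eps\in h\Z$,
\[
0<\eps\le\min\{\rho,\eps(\rho)\},\qquad4\rho\le\tau,\qquad8\rho\le1-t_1,\qquad P\subseteq B\subseteq(1+\rho)P.
\]
For $i=0,\dots,n+2$ put
\[
X_i=\bigl(E_i,\ E_i\cap(E_{i+1}+\eps e)\bigr),\qquad\alpha_i=4iw.
\]
Let $\mathscr B$ be the list of the lengths of all bars of the modules $Y^{\alpha_{i-1}}(E_i)$ and $Y^{\alpha_{i-1}+2w}(E_i)$, $i=1,\dots,n+2$. Then the hypotheses of~\ref{lem:diff} hold, and
\[
\sum_{\substack{z\in L\\t_0-w\le\hh(z)\le t_1}}\ \sum_{i=1}^{n+2}\nu_i(z)\le\frac1h\sum_{\ell\in\mathscr B,\ \ell\le9\rho}\min\{\eps,\ell\}.
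\]
\end{Lemma}

\begin{proof}
Since $P\subseteq B$, the relation $y\preceq z$ implies $y\le z$. So the sets $E_i$ are upper, and the hypotheses of~\ref{lem:diff} follow from~\ref{rem:setup} and the choice of $\tau$. Moreover
\begin{equation}\label{eq:support}
|X_i|=\{(x,t):f_i(x)\le t<f_i(x)+\eps-g(x)\}\subseteq Z_\eps .
\end{equation}
Fix $1\le i\le n+2$ and $z=(x,t)\in L$ with $t_0-w\le t\le t_1$. Write $\alpha=\alpha_{i-1}$ and note that $t\ge\alpha+5w$.

\emph{Step 1: if $z$ satisfies (II), then $\nu_i(z)=0$.} Write $X=X_{i-1}=(U,V)$. Since $z\notin|X|$, the complex $F(X,z)$ is exact. So it suffices to show that $F^\alpha(X,z)\to F^{\alpha+\tau}(X,z)$ is zero in homology. Consider $\kappa y=y+\frac\tau2(z-y)$ on $\{y\in U:y\preceq z,\ \hh(y)\le\alpha\}$. This map preserves the order, satisfies $y\preceq\kappa y\preceq z$, and raises heights by at most $\tau$. Its values lie in $V$: this is clear for $y\in V$, and for $y\in|X|$ it follows from (II) and~\eqref{eq:support}. The homotopy in~\ref{rem:poset} sends chains in $V$ to chains in $V$. It therefore shows that the map in question is null homotopic.

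\emph{Step 2: if $z$ satisfies (I) and $\beta\in\{\alpha,\alpha+2w\}$, then every bar $[p,q)$ of $Y^\beta(E_i)$ over $x$ with $p\le t$ has length at most $9\rho$.} Take $(b,\eta)$ from (I). The existence of the bar implies $(x,p)\in E_i$. Hence $z\in E_i$ and
\[
p\ge f_i(x)\ge f_i(b+t\eta)-\phi(b+t\eta-x)\ge t-\rho .
\]
Let $z'=z+8\rho e$, a lattice point of height at most $1$. To obtain $q\le t+8\rho$ it is enough to prove that $H^\beta(E_i,z)\to H^{\beta+w}(E_i,z')$ is zero. Up to a shift of the index, this is the map in reduced homology induced by the inclusion
\[
O=\{y\in E_i:y\preceq z,\ \hh(y)\le\beta\}\ \subseteq\ O'=\{y\in E_i:y\preceq z',\ \hh(y)\le\beta+w\}.
\]
The point $y^*=(b+\beta\eta,\beta+4\rho)$ lies in $E_i$ and has height at most $\beta+w$. The gauge $\psi$ of $P$ satisfies $\psi\le(1+\rho)\phi$. For $(x',s)\in O$ we have $0\le\beta-s\le2$, and (I) gives
\begin{align*}
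\psi(b+\beta\eta-x')&\le(1+\rho)(\beta-s+\rho)\le\beta-s+4\rho,\\
\psi(x-b-\beta\eta)&\le(1+\rho)(t-\beta+\rho)\le t-\beta+4\rho.
\end{align*}
The first line says $(x',s)\preceq y^*$, and the second says $y^*\preceq z'$. Thus the inclusion factors through $O\cup\{y^*\}$, which has a greatest element and hence no reduced homology.

\emph{Step 3: a bound for $\nu_i(z)$ in terms of bars.} Put $W=(E_i,E_i+\eps e)$ and $z^-=z-\eps e$. The pair $W$ lies between $X_{i-1}$ and $X_i$, so
\[
\nu_i(z)\le\rank\bigl(H^\alpha(W,z)\to H^{\alpha+4w}(W,z)\bigr).
\]
For every $\beta$ there is an exact sequence of complexes
\[
0\to D^\beta(E_i+\eps e,z)\to D^\beta(E_i,z)\to D^\beta(W,z)\to0.
\]
Translation by $\eps e$ identifies $D^{\beta-\eps}(E_i,z^-)$ with the first term. The homotopy in~\ref{rem:poset} for this translation maps $F^{\beta-\eps}(E_i,z^-)$ into $F^\beta(E_i,z)$. So in homology the first arrow becomes the map $H^{\beta-\eps}(E_i,z^-)\to H^\beta(E_i,z)$ induced by inclusion. Let $\Ker^\beta$ and $\Cok^\beta$ be its kernel and cokernel. We obtain exact sequences $\Cok^\beta\to H^\beta(W,z)\to\Ker^\beta$, natural in $\beta$. By~\ref{lem:rank}(a),
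\[
\nu_i(z)\le\rank(\Ker^\alpha\to\Ker^{\alpha+2w})+\rank(\Cok^{\alpha+2w}\to\Cok^{\alpha+4w}).
\]
Recall that $\eps\le w$. The first map passes through $H^{\alpha+w}(E_i,z^-)$, where its values lie in the kernel of $Y^\alpha(E_i,z^-)\to Y^\alpha(E_i,z)$. The image of the second map is the image of $Y^{\alpha+2w}(E_i,z)$ in $\Cok^{\alpha+4w}$. There the elements coming from $Y^{\alpha+2w}(E_i,z^-)$ vanish, because $\alpha+3w\le\alpha+4w-\eps$. Counting bars over $x$, we conclude that
\begin{align*}
\nu_i(z)\le{}&\#\{\text{bars $[p,q)$ of $Y^\alpha(E_i)$}:p\le t-\eps<q\le t\}\\
&+\#\{\text{bars $[p,q)$ of $Y^{\alpha+2w}(E_i)$}:t-\eps<p\le t<q\}.
\end{align*}

A bar of length $\ell$ satisfies its condition for at most $\min\{\eps,\ell\}/h$ values $t\in h\Z$. By~\ref{lem:alt} and Step~1 we need only sum over points $z$ satisfying (I). For these, Step~2 shows that all the bars counted have $\ell\le9\rho$.
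\end{proof}

\begin{proof}[Proof of Theorem~\ref{core}]
Let $k$ be a positive integer. Choose positive rational numbers $\rho_1,\eps_1,\dots,\rho_k,\eps_k$, in this order, so that
\[
\rho_1\le\min\{1/k,\ \tau/4,\ (1-t_1)/8\},\qquad\eps_j\le\min\{\rho_j,\eps(\rho_j)\},\qquad9\rho_{j+1}\le\eps_j/k.
\]
Next choose a polytope $P$ with rational vertices and $P\subseteq B\subseteq(1+\rho_k)P$. Finally let $h=1/N!$ with $N$ large. Then~\ref{lem:short} applies to each $(\rho_j,\eps_j)$, and \emph{the list $\mathscr B$ does not depend on $j$}. By~\ref{rem:count} it has at most $\Lambda h^{-n}$ entries, where $\Lambda$ depends only on $n$, $\phi$, $A$ and $\tau$.

The $k$ intervals $(\eps_j/k,9\rho_j]$ are disjoint. So one of them contains at most $\Lambda h^{-n}/k$ entries of $\mathscr B$, and for this $j$
\begin{equation}\label{eq:pigeon}
\sum_{\ell\in\mathscr B,\ \ell\le9\rho_j}\min\{\eps_j,\ell\}\le\Lambda h^{-n}\,\frac{\eps_j}k+\frac{\Lambda h^{-n}}k\,\eps_j=\frac{2\Lambda\eps_j}{k\,h^n}.
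\end{equation}
Fix a value of $j$ which occurs for infinitely many $N$, and put $\eps=\eps_j$. Define
\[
\zeta_\tau(t)=\sum_{l=0}^n(-1)^l\binom nl\zeta(t+l\tau).
\]
In the notation of~\ref{lem:diff},
\[
\sum_{z\in|X_0|\cap L}\zeta_\tau(\hh(z))=\sum_{t\in h\Z}\zeta(t)\sum_{l=0}^n(-1)^l\binom nl m(t-l\tau).
\]
We estimate the right side by~\ref{lem:diff}, \ref{lem:short} and~\eqref{eq:pigeon}, multiply by $h^{n+1}/\eps$, and let $N\to\infty$ along the chosen values. The sets $|X_i|$ are bounded and their boundaries lie in graphs of continuous functions, so the lattice sums converge to integrals. The result is
\begin{equation}\label{eq:final}
\Bigl|\frac1\eps\int_{|X_0|}\zeta_\tau\circ\hh\ud\Leb{n+1}\Bigr|\le2^{n+1}\sup|\zeta|\,\Bigl(\frac{\Leb{n+1}(\Delta)}\eps+\frac{2\Lambda}k\Bigr).
\end{equation}

By~\eqref{eq:support}, the fibre of $|X_0|$ over $x$ is $[u(x),u(x)+\eps)$ if $x\in\Gamma$. It is shorter if $0<g(x)<\eps$, and empty if $g(x)\ge\eps$. The fibre of $|X_{n+2}|$ is its translate by $-(n+2)g(x)$. Hence
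\[
\Leb{n+1}(\Delta)\le2(n+2)\,\eps\,\Leb n\{0<g<\eps\}.
\]
Now let $k\to\infty$. Then $\eps\to0$ and $\Leb n\{0<g<\eps\}\to0$, so~\eqref{eq:final} gives $\int_\Gamma\zeta_\tau\circ u\ud\Leb n=0$. This holds for arbitrarily small $\tau$, and $(-\tau)^{-n}\zeta_\tau\to\zeta^{(n)}$ uniformly as $\tau\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{rays}]
Pull back the finite measure $e^{-|x|}\Leb n$ on $\mathcal T(u)$ by the Borel isomorphism $\Phi$ of~\ref{lem:rays}(b). Let $\mu$ be its projection to $Q(u)$. Disintegrating and removing the weight, we get Radon measures $\lambda_{b,\eta}$ on $I(b,\eta)$, Borel in $(b,\eta)$, such that
\[
\int_{\mathcal T(u)}f\ud\Leb n=\iint f(b+t\eta)\ud\lambda_{b,\eta}(t)\ud\mu(b,\eta).
\]
For rational $p<q$ consider the Borel set $Q_{p,q}=\{(b,\eta):[p,q]\subseteq I(b,\eta)\}$. Apply~\ref{core} to the $\phi$-Lipschitz function $x\mapsto(u((q-p)x)-p)/(q-p)$. This gives
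\[
\int_A\int\zeta^{(n)}\ud\lambda_{b,\eta}\ud\mu(b,\eta)=0\quad\text{for compact }A\subseteq Q_{p,q}\text{ and }\zeta\in\mathscr C_c^\infty((p,q)).
\]
By inner regularity the inner integral vanishes for $\mu$ almost all $(b,\eta)\in Q_{p,q}$. Let $p$ and $q$ vary, and let $\zeta$ run through countable families which are dense in the $\mathscr C^n$ norm. We find that, for $\mu$ almost all $(b,\eta)$, the $n$-th distributional derivative of $\lambda_{b,\eta}$ vanishes on $I(b,\eta)$. Thus $\lambda_{b,\eta}$ has a nonnegative polynomial density $J_{b,\eta}$ of degree at most $n-1$. On $Q_{p,q}$ its coefficients are linear functions of the first $n$ moments of $\lambda_{b,\eta}$ on $(p,q)$, so they are Borel. On the exceptional Borel null set we put $J_{b,\eta}=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Formula~\eqref{eq:steiner} is Theorem~\ref{rays} for $u=\da$, in view of~\ref{lem:rays}(c) and~\ref{lem:cut}. By scaling and the equivalence of norms on the polynomials of degree less than $n$, there is a constant $C_n$ such that
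\[
\rho^{j+1}|c_j(a,\eta)|\le C_n\int_0^\rho J_{a,\eta}(t)\ud t\quad\text{for }\rho=\min\{\ar(a,\eta),1\}.
\]
The integral of the right side over a bounded set $E$ is $C_n$ times the volume of a bounded set. This proves (a). For (b) apply~\eqref{eq:steiner} to the characteristic function of the set in question, and use the injectivity of $\Phi$. Finally, the left side of (b) depends only on $E$ and $\rho$, and countably many of the sets allowed in (b) cover $N^\phi(K)$. This gives the last assertion.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{ot}]
Assume $\Pi\ne\varnothing$, and choose $\varrho>0$ with $|y-x'|\le\varrho$ for all $(x,y),(x',y')\in\Pi$. For $\lambda>0$ and $(v,s)\in\R^d\times\R$ define
\begin{gather*}
\phi_1(v,s)=\sup\{p\cdot(v-sv')+s(c(v')+\lambda):|v'|\le3\varrho,\ p\text{ is a subgradient of $c$ at }v'\},\\
\phi_2(v,s)=\lambda(1+4\varrho^2)^{-1/2}|(v,s)|,\qquad\phi=\max\{\phi_1,\phi_2\}.
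\end{gather*}
As $\lambda\to\infty$ we have $\phi_1/\lambda\to s$ uniformly on the unit sphere. So for large $\lambda$
\[
\{|v|\le\varrho s\}\subseteq\{\phi=\phi_1\}\subseteq\{|v|\le3\varrho s\},
\]
and $\phi_1(v,s)=s(c(v/s)+\lambda)$ at nonzero points of the last cone. If $\phi(z+z')=\phi(z)+\phi(z')$, then one of $\phi_1$, $\phi_2$ agrees with $\phi$ at $z$, $z'$ and $z+z'$. In either case $z$ and $z'$ lie on one half-line from the origin. Thus $\phi$ is a strictly convex norm on $\R^{d+1}$, and $\phi(v,1)=c(v)+\lambda$ for $|v|\le\varrho$.

The lifted pairs $(\bar x,\bar y)=((x,0),(y,1))$, $(x,y)\in\Pi$, are therefore $\phi$-cyclically monotone. Fix one of them, $(\bar x_0,\bar y_0)$, and define the usual potential
\[
u(z)=\inf\Bigl\{\phi(z-\bar x_m)+\sum_{i=1}^m\bigl(\phi(\bar y_i-\bar x_{i-1})-\phi(\bar y_i-\bar x_i)\bigr)\Bigr\},
\]
where the infimum is over all finite sequences of lifted pairs. Cyclical monotonicity makes $u(\bar y_0)$ finite, so $u$ is finite and $\phi$-Lipschitz. Appending a pair to the sequence shows that $u(\bar y)-u(\bar x)=\phi(\bar y-\bar x)$ for every lifted pair.

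Consequently the open segments from $\bar x$ to $\bar y$ lie in distinct transport rays of $u$. On each of them the last coordinate $s$ is an affine function of $u$ and runs through $(0,1)$. By Theorem~\ref{rays} with $n=d+1$, the integral of $\zeta^{(d+1)}(s)$ over the union of these segments vanishes for all $\zeta\in\mathscr C_c^\infty((0,1))$. Fubini's theorem completes the proof.
\end{proof}

We end with the example announced in the introduction. It uses the familiar fact that the shadow boundary of a convex body can be very irregular.

\begin{Theorem}\label{ex}
Let $\omega:\mathbf S^1\to\R$ be odd and continuous, and let $K=\{0\}\times\R\subseteq\R^2\times\R$. There is a symmetric strictly convex norm $\phi$ on $\R^3$ such that $N^\phi(K)=K\times\operatorname{graph}\omega$, and such that for $y\ne0$ the nearest point of $K$ to $(y,s)$ is $(0,s-|y|\omega(y/|y|))$.
\end{Theorem}

\begin{proof}
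The convex hull of the graph of $\omega$ has the form $\{(y,s):|y|\le1,\ \omega_-(y)\le s\le\omega_+(y)\}$. Here $\omega_-$ is convex, $\omega_+$ is concave, and both equal $\omega$ on $\mathbf S^1$. Put
\[
B=\{(y,s):|y|\le1,\ \omega_-(y)-1+|y|^2\le s\le\omega_+(y)+1-|y|^2\}.
\]
This set is compact and symmetric, and the midpoint of any two distinct points of it is interior. It projects onto the unit disc, and its only point over $y\in\mathbf S^1$ is $(y,\omega(y))$. Hence $\da(y,s)=|y|$, and both assertions follow.
\end{proof}

\begin{Remark}\label{rem:ex}
Let $\omega$ be a typical Brownian bridge on a half-circle, extended as an odd function. Its graph has Hausdorff dimension $3/2$, and it is not Lipschitz on any set of positive length. So $N^\phi(K)$ has dimension $5/2$ and, by Fubini's theorem, the nearest point projection is not Lipschitz on any set of positive volume. In particular $N^\phi(K)$ is not countably $2$-rectifiable.
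\end{Remark}

\end{document}
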